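\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

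\begin{document}
\title{\bf Optimal Generalization Bounds for\\ Sparse Random Feature Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse random feature expansion of Hashemi, Schaeffer, Shi, Topcu, Tran and Ward fits $N$ random features to $m$ samples by $\ell_1$-minimization. Its known error bounds decay no faster than the Monte Carlo rate, and they require an uncertainty principle between the variances of the data and of the weights. We show that, in the same Gaussian setting and with exact data, the method converges at the rate $\exp(-c\,d\,m^{1/d})$ for a suitable width and tolerance. This holds for all variances, $c$ does not depend on the dimension $d$, and no method improves the exponent by more than a constant factor. For low order functions, accuracy $\epsilon$ then costs a number of samples polynomial in $d$ and $\log(1/\epsilon)$. For arbitrary distributions and noisy data, we prove a dimension-free $s$-term bound with no uncertainty principle, uniformly over the target class. It uses $O(s\log s\log N)$ samples, and for $N\ge s^2$ this order is necessary for every method.
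\end{abstract}

\section{Introduction}

When each evaluation of a function requires an experiment or a long simulation, the main cost of learning it is the number of samples. Random feature models \cite{RR08} suit this situation, since features are cheap to generate and only a linear layer is trained. The \emph{sparse random feature expansion} (SRFE) of Hashemi et al.\ \cite{H} trains this layer by basis pursuit and keeps $s$ terms.

The main theorem of \cite{H} concerns Fourier features with data from $\N(\mathbf 0,\gamma^2\I_d)$ and weights from $\N(\mathbf 0,\sigma^2\I_d)$. It assumes the uncertainty principle
\begin{equation}\label{eq:UP}
(1+2\gamma^2\sigma^2)^{d/2}\ge \sqrt{41}\,(2s-1)/2,
\end{equation}
a width $N$ of order $(\gamma\sigma d/\epsilon)^2$ up to logarithms, and $m\ge4(1+2\gamma^2\sigma^2)^d\log(N^2/\delta)$ samples. Omitting constants and factors of $\log(1/\delta)$, it bounds the $L^2$ error by
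\begin{equation}\label{eq:old}
\big(1+N^{\frac12}s^{-\frac12}m^{-\frac14}\big)\,\kappa_{s,1}(\bc^\star)+\big(1+N^{\frac12}m^{-\frac14}\big)\big(\epsilon\|f\|_\rho+E\big),
\end{equation}
in the notation of Section~\ref{sec:alg}. Chen and Schaeffer \cite{CS} replaced coherence by restricted isometry, which makes $m$ nearly linear in $s$ provided that $s\lesssim(1+4\gamma^2\sigma^2)^{d/4}$; see also \cite{HARFE}. Both conditions on $s$ are restrictive. Every target in the class satisfies
\begin{equation}\label{eq:zero}
\|f\|_{L^2(\mu)}^2\le\|f\|_\rho^2\;\E\, e^{-\gamma^2\|\w-\w'\|^2/2}=(1+2\gamma^2\sigma^2)^{-d/2}\|f\|_\rho^2,
\end{equation}
where $\w,\w'$ are independent weights. Under either condition, the zero function already has error at most $\|f\|_\rho/\sqrt s$.

Other estimators have been analyzed without such conditions, including ridge regression \cite{RudiRosasco} and $\ell_p$ methods with $p>1$ \cite{CMM,CLW}. For $\ell_1$ balls, empirical and population norms can be compared using \cite{SST} or \cite[Theorem 1.1]{BDJR}, the latter with $s\log^2s\log N$ samples. Burstein, Iosevich and Krause \cite{BIK} recently removed a logarithm for flat orthogonal matrices.

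Much faster rates are known in approximation theory. For Gaussian kernels they have been proved on an interval \cite{KS}, and on $\R^d$ with specially chosen points \cite{FHW,KSUW}. Ming and Yu \cite{MY} prove spectral approximation by random features on bounded domains, with leverage-score or windowed frequencies and dimension-dependent constants. These results do not cover $\ell_1$-minimization from i.i.d.\ Gaussian data. The difficulty there is that a region of mass about $1/m$ lies beyond the outermost sample, so beating $m^{-1/2}$ requires extrapolation.

\subsection{Contribution}

\begin{enumerate}
\item Theorem~\ref{thm:gen} removes \eqref{eq:UP}, the Gaussian assumptions and all dependence on $d$. It replaces \eqref{eq:old} by $\kappa_{s,1}(\bc^\star)/\sqrt s+\epsilon\|f\|_\rho+E$, using $O(s\log s\log N)$ samples. The optimization problem is unchanged. The pruning rule is changed, which is necessary in this generality.
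\item Theorem~\ref{thm:exp}, our main result, shows that in the Gaussian setting basis pursuit reaches accuracy $\epsilon$ from $(C+Cd^{-1}\log(1/\epsilon))^d$ exact samples, with $C$ depending only on $\gamma\sigma$. For a simple variant, the same number of features suffices. To our knowledge, all earlier bounds for the SRFE need at least $\epsilon^{-2}$ samples, up to constants.
\item Theorem~\ref{thm:low} extends both results to low order functions.
\item Theorem~\ref{thm:lower} shows that the sample complexities in Theorems~\ref{thm:gen} and~\ref{thm:exp} are optimal among all methods.
\end{enumerate}

Several ideas are borrowed. Lemma~\ref{lem:iso} adapts the entropic descent of \cite{BIK} to arbitrary bounded dictionaries. Lemma~\ref{lem:approx} follows the empirical approximation of zonoids \cite{BLM}, and a related duality appears in \cite{CLW}. The pruning rule is the Maurey--Jones--Barron argument \cite{Barron}. Matching moments at random nodes by hypercontractivity is the idea of \cite{HOL}. Extrapolation of analytic functions by polynomials is classical \cite{DT}, as are lower bounds through Bernstein widths \cite{Kunsch}.

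\section{Approximation via Sparse Random Feature Expansion}\label{sec:alg}

\textbf{Notation.} The letters $C,c$, with or without numerical subscripts, denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm. The $\ell_1$ distance from $\bc$ to the $s$-sparse vectors is $\kappa_{s,1}(\bc)$, and $\bu_j$ is the $j$th coordinate vector.

Let $\mu$ and $\rho$ be probability measures on $\R^d$, and let $\phi(\x;\w)$ be continuous with $|\phi|\le1$.

\begin{definition}[\textbf{Bounded $\rho$-norm Functions} \cite{RR08,H}]
The class $\F(\phi,\rho)$ consists of the functions $f=\int a(\w)\phi(\cdot\,;\w)\,d\rho(\w)$ with $a\in L^\infty(\rho)$. We fix such a representation and put
\[
\|f\|_\rho=\|a\|_{L^\infty(\rho)},\qquad \|f\|_{\rho,1}=\|a\|_{L^1(\rho)}\le\|f\|_\rho .
\]
\end{definition}

Draw $\x_1,\dots,\x_m\sim\mu$ and $\w_1,\dots,\w_N\sim\rho$, all independently. We observe $y_k=f(\x_k)+e_k$, where $\|\mathbf e\|\le E\sqrt m$. For i.i.d.\ $\N(0,\nu^2)$ noise, this holds with $E=2\nu$ except with probability $e^{-m/2}$. Write
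\[
\A=\big(\phi(\x_k;\w_j)\big)_{k,j},\qquad f_\bc=\sum_{j=1}^Nc_j\phi(\cdot\,;\w_j),\qquad c_j^\star=\frac{a(\w_j)}N,
\]
and let $\|g\|_\mu=\|g\|_{L^2(\mu)}$ and $\|g\|_m^2=\frac1m\sum_k|g(\x_k)|^2$. The SRFE is $f^\sharp=f_{\bc^\sharp}$, where $\bc^\sharp$ is any solution of
\begin{equation}\label{eq:BP}
\min_{\bc\in\CC^N}\|\bc\|_1\qquad\text{s.t.}\qquad\|\A\bc-\y\|\le\eta\sqrt m .
\end{equation}
By Carath\'eodory's theorem for cones in $\R^{2m}$, a feasible problem \eqref{eq:BP} has a solution with at most $2m$ nonzero entries. To obtain $s$ terms, \cite{H} keeps the $s$ largest entries. We call this \emph{magnitude pruning}, and we mainly use the following rule.

\begin{definition}[\textbf{Greedy Pruning}]
Given $\bc\ne\mathbf 0$, let $\bv_j=\|\bc\|_1\sgn(c_j)\bu_j$ for $j$ in its support. For $l=1,\dots,s$ in turn, choose $j_l$ to minimize $\|\A\sum_{r\le l}(\bv_{j_r}-\bc)\|$, allowing repetitions. Return $\tilde\bc=\frac1s\sum_{r\le s}\bv_{j_r}$. The zero vector is left unchanged.
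\end{definition}

If $j$ is drawn with probability $|c_j|/\|\bc\|_1$, then $\A(\bv_j-\bc)$ has mean zero and second moment at most $m\|\bc\|_1^2$. So each step raises the squared objective by at most this amount, and the $s$-sparse vector $\tilde\bc$ satisfies
\begin{equation}\label{eq:prune}
\|\tilde\bc\|_1\le\|\bc\|_1,\qquad\|f_{\tilde\bc}-f_\bc\|_m\le\|\bc\|_1/\sqrt s .
\end{equation}

The \emph{Gaussian model} is the setting of \cite{H}:
\[
\phi(\x;\w)=e^{i\br{\x,\w}},\qquad\mu=\N(\mathbf 0,\gamma^2\I_d),\qquad\rho=\N(\mathbf 0,\sigma^2\I_d),\qquad\theta:=\gamma\sigma>0 .
\]
In this model, \emph{trimming} means deleting from \eqref{eq:BP} the rows with $\|\x_k\|>\gamma\sqrt d$ and the columns with $\|\w_j\|>\sigma\sqrt d$, while keeping the bound $\eta\sqrt m$. \emph{Clipping at $F$} means projecting each value $f^\sharp(\x)$ onto the disc of radius $F$ in $\CC$.

\section{Low Order Functions}\label{sec:low}

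Following \cite{H}, a function has \emph{order $q$} if
\begin{equation}\label{eq:order}
f(\x)=\frac1J\sum_{\ell=1}^Jg_\ell(\x|_{S_\ell}),\qquad S_\ell\subset\{1,\dots,d\},\quad|S_\ell|=q .
\end{equation}
We allow the sets $S_\ell$ to overlap. We assume $g_\ell\in\F(\phi,\rho)$, with Fourier features and $\rho=\N(\mathbf 0,\sigma^2\I_q)$. A \emph{complete set of $q$-sparse weights} contains, for each $S$ of size $q$, $n$ independent weights that are supported on $S$ and have law $\rho$ there. Thus $N=n\binom dq$.

\section{Theoretical Analysis}

\subsection{Generalization Error}

\begin{theorem}[\textbf{Generalization Bound for Arbitrary Distributions}]\label{thm:gen}
Let $\epsilon,\delta\in(0,1)$, let $s\ge1$ be an integer, and assume:
\begin{enumerate}
\item Number of features
\begin{equation}\label{eq:N}
N\ge2\epsilon^{-2}\big(7+\sqrt{\log(1/\delta)}\big)^2,
\end{equation}
\item Number of measurements
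\begin{equation}\label{eq:m}
m\ge Cs\big(\log(2s)\log(2N)+\log(1/\delta)\big).
\end{equation}
\end{enumerate}
With probability at least $1-2\delta$, the following holds for all $f\in\F(\phi,\rho)$, all admissible noise and all $\eta\ge\epsilon\|f\|_\rho+E$. Problem \eqref{eq:BP} is feasible, and every solution, with or without greedy pruning to $s$ terms, satisfies
\begin{equation}\label{eq:uniform}
\|f-f^\sharp\|_\mu\le16\,\frac{\|f\|_{\rho,1}}{\sqrt s}+45\,\eta .
\end{equation}
For each fixed $f$, with probability at least $1-3\delta$, we also have
\begin{equation}\label{eq:kappa}
\|f-f^\sharp\|_\mu\le16\,\frac{\kappa_{s,1}(\bc^\star)}{\sqrt s}+77\,\eta .
\end{equation}
\end{theorem}

\begin{remark}
The choice $\eta=\sqrt{2(\epsilon^2\|f\|_\rho^2+E^2)}$ of \cite{H} is allowed. For fixed $\delta$, taking $s\asymp N\asymp\epsilon^{-2}$ gives error $O(\epsilon\|f\|_\rho+E)$ from $O(\epsilon^{-2}\log^2(2/\epsilon))$ samples. With $s=N$, the hypotheses of \cite{H} require $m\gtrsim\epsilon^{-4}$.
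\end{remark}

\begin{remark}\label{rem:mag}
Let $\Lambda_s$ be the maximum of $\|\A\bc\|^2/m$ over $s$-sparse unit vectors. With magnitude pruning, \eqref{eq:uniform} and \eqref{eq:kappa} hold after multiplying the right sides by $\max\{1,\sqrt{\Lambda_s}\}$. On the coherence and restricted isometry events used in \cite{H,CS}, this factor is at most $\sqrt2$. It cannot be dropped in general. For Fourier features with $\mu$ a point mass at the origin and $a\equiv1$, a constant vector solves \eqref{eq:BP} for exact data, and its $s$ largest entries leave an error of at least $1-s/N$.
\end{remark}

In the Gaussian model, the error decays much faster than the Monte Carlo rate.

\begin{theorem}[\textbf{Exponential Convergence in the Gaussian Model}]\label{thm:exp}
There are universal constants $c_0,c,C_0,C_1,C_2,C,\theta_0>0$ with the following property. Let $d,\gamma,\sigma,F$ be arbitrary, suppose $m^{1/d}\ge C_0(1+\theta)^4$, and set
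\[
K=\lfloor c_0\,d\,m^{1/d}\rfloor,\qquad\eta=E+\big(C_1\theta\sqrt{d/K}\big)^KF .
\]
Define $f^\sharp$ in either of the following ways:
\begin{enumerate}
\item[(a)] Take $N=\lceil e^{C_2K}\rceil$ and any solution of \eqref{eq:BP}.
\item[(b)] Take any $N\ge m$ and any solution of the trimmed problem. If $\theta>\theta_0$, clip at $F$.
\end{enumerate}
Then, with probability at least $1-4/m$, for all $f$ with $\|f\|_\rho\le F$ and all admissible noise, the problem is feasible and
\begin{equation}\label{eq:exp}
\|f-f^\sharp\|_\mu\le4\,(1+\theta^{-2})^{-cK}F+(CK/d)^{K/2}E .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:all}
Fix $\theta$ and let $E=0$. If $m^{1/d}<C_0(1+\theta)^4$, then $\eta=F$ gives $f^\sharp=0$, and \eqref{eq:zero} applies. So for \emph{all} $d$ and $m$, basis pursuit attains the error
\[
4\exp(-c_\theta\,d\,m^{1/d})\,F,
\]
where $c_\theta>0$ depends only on $\theta$. In (a), the width is polynomial in the inverse of this accuracy. If a $2m$-sparse solution is selected, magnitude pruning with $s=2m$ has no effect, so (a) is a result about the algorithm of \cite{H} itself. The noise term in \eqref{eq:exp} is useful only for very accurate data. For noisier data, Theorem~\ref{thm:gen} is the relevant bound.
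\end{remark}

\begin{theorem}[\textbf{Generalization Bounds for Order-$q$ Functions}]\label{thm:low}
Use a complete set of $q$-sparse weights in \eqref{eq:BP}. The following bounds hold simultaneously for all $f$ of the form \eqref{eq:order} with $\frac1J\sum_\ell\|g_\ell\|_\rho\le F$.
\begin{enumerate}
\item[(a)] Let $\mu$ be arbitrary. Assume \eqref{eq:m}, $n\ge2\epsilon^{-2}\big(7+\sqrt{\log(d^q/\delta)}\big)^2$ and $\eta\ge\epsilon F+E$. With probability at least $1-2\delta$, with or without greedy pruning,
\[
\|f-f^\sharp\|_\mu\le16F/\sqrt s+45\,\eta .
\]
\item[(b)] Let $\mu=\N(\mathbf 0,\gamma^2\I_d)$ and $E=0$. For an integer $K$, set
\[
m=\lceil(C_3d^2K)^q\log(2d)\rceil,\qquad n=\lceil e^{C_2K}\rceil,\qquad\eta=\big(C_1\theta\sqrt{q/K}\big)^KF .
\]
If $\sqrt K\ge C(1+\theta)\sqrt q\log m$, then with probability at least $1-4/m$,
\[
\|f-f^\sharp\|_\mu\le4\,(3d)^q(1+\theta^{-2})^{-cK}F .
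\]
\end{enumerate}
\end{theorem}

For fixed $q$ and $\theta$, part (b) reaches accuracy $\epsilon$ with $K=O(\log(1/\epsilon)+\log^2(2d))$.

\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
Let the data be exact.
\begin{enumerate}
\item[(a)] In the Gaussian model, let $n\ge1$, $K=\lceil2d\,n^{1/d}\rceil$ and
\[
\epsilon_n=\tfrac12(1+\theta^2)^{-d/4}\big(128(1+\theta^{-2})\big)^{-K/2}.
\]
Consider a method that uses only the values of $f$ at $n$ points, or one whose output lies in the span of $n$ functions. The points or functions may be random, but do not depend on $f$. Then for some $f$ with $\|f\|_\rho\le1$, the error is at least $\epsilon_n$ with probability at least $1/6$.
\item[(b)] For each $B\ge1$ there are $s_B,c_B>0$ such that, whenever $s\ge s_B$ and $N\ge s^2$, the following holds for Fourier features, $\rho=\N(\mathbf 0,\I_d)$, and suitable $d$ and $\mu$. If $m\le c_B\,s\log s\log N$, then with probability at least $1/2$ no reconstruction $\hat f$ from the samples satisfies
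\[
\|f-\hat f\|_\mu\le B\big(s^{-1/2}\|f\|_{\rho,1}+N^{-1/2}\|f\|_\rho\big)\quad\text{for all }f\in\F(\phi,\rho).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\epsilon_m\ge\exp(-C_\theta\,d\,m^{1/d})$, part (a) matches Remark~\ref{rem:all} in both $d$ and $m$, up to a constant in the exponent. For $\theta\le1$ it also matches the dependence of \eqref{eq:exp} on $\theta$. For $\theta\le\theta_0$, it shows that $N=m$ in Theorem~\ref{thm:exp}(b) is optimal in the same sense. Part (b) shows that \eqref{eq:uniform} needs both logarithms in \eqref{eq:m}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:proof1}

Nearly parallel features make the coefficients unidentifiable, so we compare functions instead. We split the error as $\|f-f_{\bc^\circ}\|_\mu+\|f_{\bc^\circ}-f^\sharp\|_\mu$ for a feasible vector $\bc^\circ$. The next two lemmata, proved in Appendix~\ref{app:proofs}, handle the two terms.

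\begin{lemma}[\textbf{First Error Term}]\label{lem:approx}
Fix the points $\x_k$ and assume \eqref{eq:N}. With probability at least $1-\delta$, every $f\in\F(\phi,\rho)$ admits $\bc^\circ\in\CC^N$ with
\[
\max\{\|f-f_{\bc^\circ}\|_\mu,\|f-f_{\bc^\circ}\|_m\}\le\epsilon\|f\|_\rho,\qquad\|\bc^\circ\|_1\le\|f\|_{\rho,1}+\epsilon\|f\|_\rho .
\]
\end{lemma}

\begin{lemma}[\textbf{Second Error Term}]\label{lem:iso}
Fix the weights $\w_j$ and assume \eqref{eq:m}. With probability at least $1-\delta$,
\[
\|f_\bc\|_\mu\le14\|f_\bc\|_m+\|\bc\|_1/\sqrt s\qquad\text{for all }\bc\in\CC^N .
\]
\end{lemma}

Suppose both events hold, and put $b=\|f\|_{\rho,1}+\epsilon\|f\|_\rho$. The vector $\bc^\circ$ is feasible, so $\|\bc^\sharp\|_1\le b$ and $\|f_{\bc^\circ}-f_{\bc^\sharp}\|_m\le2\eta$. Let $\tilde\bc$ be $\bc^\sharp$ or its greedy pruning. By \eqref{eq:prune} and Lemma~\ref{lem:iso} applied to $\bc^\circ-\tilde\bc$,
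\[
\|f-f_{\tilde\bc}\|_\mu\le\epsilon\|f\|_\rho+14\Big(2\eta+\frac b{\sqrt s}\Big)+\frac{2b}{\sqrt s}\le16\frac{\|f\|_{\rho,1}}{\sqrt s}+45\eta .
\]
For fixed $f$, Hoeffding's inequality gives $\|f\|_{\rho,1}\le\|\bc^\star\|_1+\epsilon\|f\|_\rho$, except with probability $e^{-2N\epsilon^2}\le\delta$. Moreover,
\[
\|\bc^\star\|_1\le\kappa_{s,1}(\bc^\star)+\sqrt s\,\|\bc^\star\|\le\kappa_{s,1}(\bc^\star)+\sqrt s\,\epsilon\|f\|_\rho .
\]
This gives \eqref{eq:kappa}.

For Remark~\ref{rem:mag}, sort $\bc^\sharp$ by magnitude and cut it into blocks of length $s$. The Euclidean norm of a block is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence magnitude pruning obeys \eqref{eq:prune} with an extra factor $\sqrt{\Lambda_s}$ in the second inequality, and the same argument applies. \qed

\section{Conclusion}

The SRFE generalizes without any incoherence between its features. In the Gaussian model its error decays like $\exp(-c\,d\,m^{1/d})$, and for general distributions a uniform $s$-term bound costs $\Theta(s\log s\log N)$ samples when $N\ge s^2$. We have not determined the best dependence of the exponent on large $\gamma\sigma$, the smallest width in Theorem~\ref{thm:exp}(a), or the best power of $d$ in Theorem~\ref{thm:low}(b).

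\appendix

\section{Useful Tools and Definitions}

Let $\Pol_K$ be the complex polynomials on $\R^d$ of degree at most $K$. Let $\N$ be the standard Gaussian measure, $\BB=\{\z:\|\z\|\le\sqrt d\}$, and $\br\z=\max\{1,\|\z\|/\sqrt d\}$. For $t\ge0$ and $K\ge d$,
\begin{equation}\label{eq:gauss}
\N\{\|\z\|>\sqrt d+t\}\le e^{-t^2/2},\qquad\|\br\cdot^K\|_{L^2(\N)}\le(4K/d)^{K/2}.
\end{equation}
The first bound is Gaussian concentration. The second follows from $\E\|\z\|^{2K}=d(d+2)\cdots(d+2K-2)\le(3K)^K$.

\begin{lemma}[\textbf{Vector Contraction} \cite{Maurer}]\label{lem:contr}
Let $\psi:\R^k\to\R$ be $L$-Lipschitz and let $W\subset(\R^k)^N$ be bounded. For independent random signs $\xi_j,\xi_{ji}$,
\[
\E\sup_{w\in W}\sum_j\xi_j\psi(w_j)\le\sqrt2L\;\E\sup_{w\in W}\sum_{j,i}\xi_{ji}w_{ji}.
\]
\end{lemma}

\begin{lemma}[\textbf{Random Nets} \cite{BEHW,Dudley}]\label{lem:net}
Let $V$ be a space of real polynomials of dimension at most $D$, let $X\subset\R^d$ be closed, and let $0<p<1$ and $t\ge1$. If $n\ge Cp^{-1}(D\log(2/p)+t)$, then with probability at least $1-e^{-t}$, an i.i.d.\ sample of size $n$ meets every set $\{\z\in X:P(\z)>0\}$, $P\in V$, that has probability at least $p$.
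\end{lemma}

\begin{lemma}[\textbf{Remez and Chebyshev Inequalities} \cite{BG}]\label{lem:BG}
Let $P$ be a real polynomial of degree at most $k$, and let $T_k$ be the Chebyshev polynomial, so that $T_k(t)\le(2t)^k$ for $t\ge1$. If $X\subset\R^d$ is a convex body and $U\subset X$ has volume at most $v|X|$ with $v<1$, then
\[
\sup_X|P|\le T_k\Big(\frac{1+v^{1/d}}{1-v^{1/d}}\Big)\sup_{X\setminus U}|P| .
\]
In one variable, $|P(t)|\le T_k(|t|)\sup_{[-1,1]}|P|$ for $|t|\ge1$.
\end{lemma}

\begin{lemma}[\textbf{Gaussian Polynomials} \cite{Janson,Indritz}]\label{lem:hyper}
Every $P\in\Pol_K$ satisfies $\|P\|_{L^4(\N)}\le3^{K/2}\|P\|_{L^2(\N)}$. The Hermite polynomials $h_k$, orthonormal for $\N(0,1)$, satisfy $|h_k(z)|\le e^{z^2/4}$.
\end{lemma}

\section{Important Lemmata}

The first two lemmata show that Gaussian points control polynomials, with constants independent of $d$.

\begin{lemma}[\textbf{Propagation of Smallness}]\label{lem:remez}
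Let $P\in\Pol_K$ and $\tau\ge0$. If $\N\{\z\in\BB:|P(\z)|>\tau\}<5^{-d}$, then $|P(\z)|\le\tau(12\br\z)^K$ for all $\z\in\R^d$.
\end{lemma}

\begin{proof}
The Gaussian density on $\BB$ is at least $(2\pi e)^{-d/2}\ge5^{-d}$, and $\BB\supset[-1,1]^d$. So the exceptional set has volume at most $1\le2^{-d}|\BB|$. Lemma~\ref{lem:BG}, applied to $|P|^2$, gives $\sup_\BB|P|^2\le T_{2K}(3)\tau^2\le6^{2K}\tau^2$. Now apply Chebyshev's inequality to $|P|^2$ on the line through $\mathbf 0$ and $\z$.
\end{proof}

\begin{lemma}[\textbf{Random Norming Sets}]\label{lem:norming}
There is a universal $C_*$ such that, for $K\ge d$ and i.i.d.\ $\z_1,\dots,\z_n\sim\N$, each of the following holds with probability at least $1-e^{-K}$.
\begin{enumerate}
\item[(i)] If $n\ge(C_*K/d)^d$, then $|P(\z)|\le(12\br\z)^K\max_{\z_j\in\BB}|P(\z_j)|$ for all $P\in\Pol_K$ and $\z\in\R^d$.
\item[(ii)] If $n\ge e^{C_*K}$, then $\|P\|_{L^2(\N)}\le2\max_j|P(\z_j)|$ for all $P\in\Pol_K$.
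\end{enumerate}
\end{lemma}

\begin{proof}
The polynomials $|P|^2-\tau^2$ lie in a real space of dimension $D=\binom{d+2K}d$, and $K\le D\le\min\{(3eK/d)^d,8^K\}$. For large $C_*$, Lemma~\ref{lem:net} therefore applies with $t=K$, taking $(X,p)=(\BB,5^{-d})$ in (i) and $(X,p)=(\R^d,9^{-K}/2)$ in (ii).

For (i), let $\tau=\max_{\z_j\in\BB}|P(\z_j)|$. The set $\{\z\in\BB:|P|>\tau\}$ contains no sample, so its measure is less than $5^{-d}$ and Lemma~\ref{lem:remez} applies.

For (ii), let $P\ne0$. By Lemma~\ref{lem:hyper} and the Paley--Zygmund inequality, the set $\{|P|>\|P\|_{L^2(\N)}/2\}$ has measure at least $\frac9{16}9^{-K}$. Hence it contains a sample.
\end{proof}

The next lemma turns a pointwise extrapolation bound into an $L^2$ bound.

\begin{lemma}[\textbf{Integration}]\label{lem:int}
For each $b\ge1$ there is $c_b>0$ with the following property. If $K\ge d$ and $\lambda=\theta\sqrt{d/K}\le1/(2eb)$, then
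\[
\big\|\min\{3,(b\lambda\br\cdot)^K\}\big\|_{L^2(\N)}\le4(1+\theta^{-2})^{-c_bK}.
\]
If $\theta\le(2b)^{-2}$, the same bound holds without the minimum.
\end{lemma}

\begin{proof}
If $\theta\le(2b)^{-2}$, then \eqref{eq:gauss} bounds the norm of $(b\lambda\br\cdot)^K$ by $(2b\theta)^K\le\theta^{K/2}\le(1+\theta^{-2})^{-K/8}$.

Otherwise let $r=\sqrt K/(eb\theta)\ge2\sqrt d$. The function is at most $e^{-K}$ for $\|\z\|\le r$, and $\N\{\|\z\|>r\}\le e^{-r^2/8}$. So its norm is at most $e^{-K}+3\exp(-K/(4eb\theta)^2)$. The claim follows because $\log(1+\theta^{-2})\le\theta^{-2}\le(2b)^4$.
\end{proof}

Finally, let $g(\x)=\int e^{i\br{\x,\w}}d\nu(\w)$ for a complex measure $\nu$, and let $\Pi_kg$ be its Taylor polynomial of degree less than $k$ at the origin. Since $|e^{it}-\sum_{j<k}(it)^j/j!|\le|t|^k/k!$ for real $t$,
\begin{equation}\label{eq:taylor}
|g(\x)-\Pi_kg(\x)|\le M_k(\nu)\Big(\frac{e\|\x\|}k\Big)^k,\qquad M_k(\nu):=\sup_{\|\bv\|=1}\int|\br{\bv,\w}|^k\,d|\nu|(\w).
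\end{equation}

\section{Proofs for the Generalization Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:approx}}

By scaling, let $\|f\|_\rho=1$. Let $\mathcal H$ be the $L^2$ space with norm $\|g\|_{\mathcal H}^2=\frac12(\|g\|_\mu^2+\|g\|_m^2)$, and put $\phi_{\w}=\phi(\cdot\,;\w)$. In the real Hilbert space $\mathcal H\oplus\R$, consider the compact convex set
\[
Z=\Big\{\frac1N\sum_j(a_j\phi_{\w_j},b_j):\ a_j\in\CC,\ |a_j|\le b_j\le1\Big\}.
\]
Its support function at $(h,t)$ is $\frac1N\sum_j\Psi_{h,t}(\w_j)$, where $\Psi_{h,t}(\w)=(|\br{h,\phi_{\w}}|+t)_+$. The inner product of $(h,t)$ with $(f,\|f\|_{\rho,1})$ is at most $\int|a|\,(|\br{h,\phi_{\w}}|+t)\,d\rho\le\int\Psi_{h,t}\,d\rho$. Therefore the distance from $(f,\|f\|_{\rho,1})$ to $Z$ is at most
\[
\Delta=\sup_{\|h\|_{\mathcal H}^2+t^2\le1}\Big(\int\Psi_{h,t}\,d\rho-\frac1N\sum_j\Psi_{h,t}(\w_j)\Big),
\]
which does not depend on $f$.

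Now $\Psi_{h,t}(\w)$ is a $\sqrt2$-Lipschitz function of $(\re\br{h,\phi_{\w}},\im\br{h,\phi_{\w}},t)$. Symmetrization and Lemma~\ref{lem:contr} give
\[
\E\Delta\le\frac4N\,\E\Big\|\sum_j\big((\xi_{j1}+i\xi_{j2})\phi_{\w_j},\xi_{j3}\big)\Big\|_{\mathcal H\oplus\R}\le\frac{4\sqrt{3N}}N\le\frac7{\sqrt N}.
\]
Since $0\le\Psi_{h,t}\le\sqrt2$, McDiarmid's inequality gives $\Delta\le(7+\sqrt{\log(1/\delta)})/\sqrt N\le\epsilon/\sqrt2$ with probability at least $1-\delta$. Take the nearest point of $Z$ and set $c_j^\circ=a_j/N$. \qed

\subsection{Proof of Lemma \ref{lem:iso}}

List the functions $\pm\re\phi(\cdot\,;\w_j)$ and $\pm\im\phi(\cdot\,;\w_j)$ as $\psi_1,\dots,\psi_{4N}$. For a probability vector $p$, let $g_p=\sum_jp_j\psi_j$. Put
\[
H=2\log(4N),\qquad\Lambda=\log(1+4m/H),\qquad L=H\Lambda+H+1+\log(2/\delta).
\]
We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:real}
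\|g_p\|_\mu^2\le192\|g_p\|_m^2+288L/m\qquad\text{for all }p .
\end{equation}
If $\|\bc\|_1=1/2$, both $\re f_\bc$ and $\im f_\bc$ have the form $g_p$. So \eqref{eq:real} and homogeneity give $\|f_\bc\|_\mu\le14\|f_\bc\|_m+48\|\bc\|_1\sqrt{L/m}$. The ratio $L/m$ decreases in $m$, and it is at most $1/(48^2s)$ under \eqref{eq:m} when $C$ is large. It remains to prove \eqref{eq:real}.

\emph{Step 1: symmetrization.} Suppose $g=g_p$ violates \eqref{eq:real}. Then $\|g\|_\mu^2\ge8/m$. Since $|g|\le1$, Chebyshev's inequality shows that the mean of $g^2$ over a second sample of size $m$ is at least $\|g\|_\mu^2/2$ with probability at least $1/2$. By exchangeability, it is now enough to prove the following. Fix points $\z_1,\dots,\z_{2m}$, and split each pair $\{k,m+k\}$ at random between index sets $I$ and $I'$. Then, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:swap}
\sum_{k\in I'}g_p(\z_k)^2\le96\sum_{k\in I}g_p(\z_k)^2+144L\qquad\text{for all }p .
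\end{equation}
For a fixed index set $U$, we have $\E\exp\big(\frac13(|U\cap I'|-2|U\cap I|)\big)\le1$, because each pair contributes a factor $1$, $e^{-1/3}$ or $\frac12(e^{1/3}+e^{-2/3})<1$. Hence
\begin{equation}\label{eq:set}
\PP\big(|U\cap I'|>2|U\cap I|+3v\big)\le e^{-v}.
\end{equation}

\emph{Step 2: entropic descent.} Given $p$, start from the uniform probability vector $w$ and run stages $l=1,2,\dots$ with $\tau_l=2^{-l}$. In stage $l$, while some $k$ has $|g_p(\z_k)-g_w(\z_k)|>\tau_l$, let $\varsigma$ be the sign of this difference, multiply each $w_j$ by $e^{\varsigma\tau_l\psi_j(\z_k)}$, and normalize. By Hoeffding's lemma, this changes the relative entropy $\sum_jp_j\log(p_j/w_j)$ by
\[
-\varsigma\tau_lg_p(\z_k)+\log\sum_jw_je^{\varsigma\tau_l\psi_j(\z_k)}\le-\tau_l|g_p(\z_k)-g_w(\z_k)|+\frac{\tau_l^2}2\le-\frac{\tau_l^2}2 .
\]
The relative entropy is nonnegative and starts at no more than $\log(4N)$. So each stage ends, and the numbers $n_l$ of updates satisfy
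\begin{equation}\label{eq:budget}
\sum_l4^{-l}n_l\le H .
\end{equation}
At the end of stage $l$, let $U_l=\{k:|g_w(\z_k)|>2\tau_l\}$. Then
\begin{equation}\label{eq:sandwich}
\{k:|g_p(\z_k)|>3\tau_l\}\subset U_l\subset\{k:|g_p(\z_k)|>\tau_l\}.
\end{equation}

\emph{Step 3: union bound.} The set $U_l$ is determined by a \emph{record}, namely the $l$ multisets of pairs $(k,\varsigma)$ used in stages $1,\dots,l$. Let $r=H/(H+4m)$. Give a multiset of size $n$ the weight $(1-r)^{4m}r^n\ge e^{-H-\Lambda n}$. These weights sum to one, since they describe $4m$ independent geometric multiplicities. Give a record of length $l$ the product of its weights times $2^{-l}$, so that all records have total weight one.

Apply \eqref{eq:set} to each record, with $e^{-v}$ equal to $\delta/2$ times its weight. With probability at least $1-\delta/2$, for all $p$ and $l$,
\[
|U_l\cap I'|\le2|U_l\cap I|+3v_l,\qquad v_l=l(H+1)+\Lambda\sum_{i\le l}n_i+\log(2/\delta).
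\]
By \eqref{eq:budget}, $\sum_l4^{-l}v_l\le\frac43L$. Also, for $|t|\le1$,
\[
\sum_{l\ge1}4^{-l}\mathbf 1_{\{|t|>3\tau_l\}}\ge\frac{t^2}{36},\qquad\sum_{l\ge1}4^{-l}\mathbf 1_{\{|t|>\tau_l\}}\le\frac{4t^2}3 .
\]
Multiplying the bound on $|U_l\cap I'|$ by $4^{-l}$, summing over $l$ and using \eqref{eq:sandwich} gives \eqref{eq:swap}. \qed

\subsection{Proof of Theorem \ref{thm:exp}}\label{sec:proof2}

Rescale so that $\gamma=1$, $\sigma=\theta$ and $F=1$. Take $c_0=1/C_*$ and $C_2=2C_*$, and put $\lambda=\theta\sqrt{d/K}$ and $u=m^{1/d}$. The constant $C_0$ is chosen last. We have $K\ge c_0du/2$, $\theta\le(u/C_0)^{1/4}$ and $\log m\le4du^{1/4}$. So a large $C_0$ ensures
\begin{equation}\label{eq:params}
K\ge d,\qquad m\le e^K,\qquad9\lambda\log m\le d,
\end{equation}
and makes $\lambda$ smaller than any prescribed universal constant.

\emph{Step 1: the events.} In both cases, we require Lemma~\ref{lem:norming}(i) for the data. In case (b), we also require it for the points $\w_j/\theta$. In case (a), we require Lemma~\ref{lem:norming}(ii) in degree $2K$ for the points $\w_j/\theta$, together with
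\[
\max_j\|\w_j\|\le\theta\big(\sqrt d+\sqrt{2\log N+2K}\big)\le C\theta\sqrt K,\qquad\max_k\|\x_k\|\le3\sqrt{\log m}.
\]
By \eqref{eq:gauss} and $d\le\log m$, these two bounds fail with probability at most $e^{-K}$ and $1/m$. The total failure probability is at most $4/m$, and none of the events depends on $f$.

\emph{Step 2: moment matching.} Let $\ell(P)=\int aP\,d\rho$. In case (a), $|\ell(P)|\le\|P\|_{L^2(\rho)}\le2\max_j|P(\w_j)|$ on $\Pol_{2K}$. In case (b), Lemma~\ref{lem:norming}(i) and \eqref{eq:gauss} give $|\ell(P)|\le(24\sqrt{K/d})^K\max_j|P(\w_j)|$ on $\Pol_K$, with the maximum over the retained weights. Accordingly, set
\[
(k^*,\beta)=(2K,\,2)\ \text{ in case (a)},\qquad(k^*,\beta)=\big(K,\,(24\sqrt{K/d})^K\big)\ \text{ in case (b)}.
\]
By the Hahn--Banach theorem, there is $\bc^\circ$, supported on the retained columns, with $\|\bc^\circ\|_1\le\beta$ and $\sum_jc_j^\circ P(\w_j)=\ell(P)$ on $\Pol_{k^*}$. In particular, $\Pi_{k^*}(f-f_{\bc^\circ})=0$.

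Let $\bc$ be any vector on the retained columns with $\|\bc\|_1\le\beta$. Then $g=f-f_\bc$ is the Fourier transform of $\nu=a\,d\rho-\sum_jc_j\delta_{\w_j}$. In both cases, for $k\in\{K,k^*\}$,
\begin{equation}\label{eq:moment}
M_k(\nu)\le(\theta\sqrt k)^k+\beta\max_{j\text{ retained}}\|\w_j\|^k\le(C_4\theta\sqrt K/e)^k
\end{equation}
with a universal $C_4\ge1$. Hence \eqref{eq:taylor} gives
\begin{equation}\label{eq:rem}
|g(\x)-\Pi_kg(\x)|\le(C_4\lambda\br\x)^k,\qquad k\in\{K,k^*\}.
\end{equation}

\emph{Step 3: feasibility.} Set $C_1=C_4^2$. In case (a), \eqref{eq:params} gives $\lambda\br{\x_k}^2\le1$ for every sample, so
\[
|f(\x_k)-f_{\bc^\circ}(\x_k)|\le(C_4\lambda\br{\x_k})^{2K}\le(C_1\lambda)^K .
\]
In case (b), the retained samples have $\br{\x_k}=1$, so the residual is at most $(C_4\lambda)^K$. Thus $\bc^\circ$ is feasible in both cases. It follows that $\|\bc^\sharp\|_1\le\beta$, so \eqref{eq:rem} holds for $g=f-f_{\bc^\sharp}$.

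\emph{Step 4: extrapolation.} At each sample in $\BB$, the constraint gives $|g(\x_k)|\le\sqrt m(\eta+E)$. By \eqref{eq:params} and \eqref{eq:rem},
\[
\max_{\x_k\in\BB}|\Pi_Kg(\x_k)|\le e^K\big(2E+(C_1\lambda)^K\big)+(C_4\lambda)^K .
\]
Apply Lemma~\ref{lem:norming}(i) to $\Pi_Kg$ and use \eqref{eq:rem} again. For a universal $C_5\ge1$,
\[
|g(\x)|\le(C_5\lambda\br\x)^K+(C_5\br\x)^KE\qquad\text{for all }\x\in\R^d .
\]
By \eqref{eq:gauss}, the second term has norm at most $(4C_5^2K/d)^{K/2}E$.

For the first term, use Lemma~\ref{lem:int} with $b=C_5$, and set $\theta_0=(2C_5)^{-2}$. This finishes the proof if $\theta\le\theta_0$. For larger $\theta$, we need the pointwise error to be at most $3$. In case (a), $|g|\le1+\|\bc^\sharp\|_1\le3$. In case (b), $|f|\le1$, so the error after clipping is at most $\min\{2,|g|\}$. \qed

\subsection{Proof of Theorem \ref{thm:low}}

(a) Apply Lemma~\ref{lem:approx} on each set $S$ of size $q$, with confidence parameter $\delta/d^q$. Averaging the vectors obtained for $g_1,\dots,g_J$ gives $\bc^\circ$ with $\|\bc^\circ\|_1\le(1+\epsilon)F$ and both approximation errors at most $\epsilon F$. Lemma~\ref{lem:iso} holds for arbitrary fixed weights, so the argument of Section~\ref{sec:proof1} applies.

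(b) Let $\gamma=F=1$ and $\lambda=\theta\sqrt{q/K}$. For large $C_3$ and $C$, we have $m\ge(100d)^q$, $m^2\le e^K$ and $K\ge q$. The two events for the weights in case (a) of Section~\ref{sec:proof2} then hold, in dimension $q$, on all supports $S$, except with probability $2d^qe^{-K}\le2/m$. Averaging the vectors from Step 2 there gives $\|\bc^\circ\|_1\le2$ and $\Pi_{2K}(f-f_{\bc^\circ})=0$.

Let $Q=[-R,R]^d$ with $R^2=2\log(2dm^2)\le6\log m$. Then $\lambda R^2\le1$ and $\mu(Q^c)\le m^{-2}$, so all samples lie in $Q$ except with probability $1/m$. If $\|\bc\|_1\le2$, then $g=f-f_\bc$ is the Fourier transform of $\nu=\sum_S\nu_S$, where $\nu_S$ is carried by the vectors supported on $S$. The bound \eqref{eq:moment} holds for $\sum_SM_k(\nu_S)$. Applying \eqref{eq:taylor} to each $\nu_S$ gives
\[
|g-\Pi_{2K}g|\le(C_4\lambda R)^{2K}\le\eta\qquad\text{on }Q .
\]
So $\bc^\circ$ is feasible and $\|\bc^\sharp\|_1\le2$. From now on, let $g=f-f^\sharp$.

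The polynomial $P=\Pi_{2K}g$ has modulus at most $\tau=(\sqrt m+1)\eta$ at every sample. Its real and imaginary parts are sums of $q$-variate polynomials of degree less than $2K$, and these form a space of dimension at most $(2dK)^q$. For large $C_3$, Lemma~\ref{lem:net} applies to this space with $p=(100d)^{-q}$ and $t=K$. On that event, the four sets $\{\pm\re P>\tau\}$ and $\{\pm\im P>\tau\}$ each have measure less than $p$. Hence
\[
\mu\{|g|>3\tau\}\le4p+m^{-2}\le5p .
\]

For $\x'\in\R^d$ and $|T|\le q$, define the section $g^T(\x)=g(\x|_T,\x'|_{T^c})$. There are at most $(2d)^q$ such sets $T$, and $5p(2d)^q<5^{-q}$. By Fubini's theorem, we can fix $\x'$ so that $\mu\{|g^T|>3\tau\}<5^{-q}$ for all of them.

View $g^T$ as a function on $\R^q$, adding dummy variables if needed. It is the Fourier transform of a measure whose moment $M_K$ is at most $M_K(\nu)$. So it satisfies \eqref{eq:rem} with $k=K$, in dimension $q$. On the ball $\BB\subset\R^q$, we thus have $|\Pi_Kg^T|\le3\tau+(C_4\lambda)^K$ outside a set of measure less than $5^{-q}$. Lemma~\ref{lem:remez} and \eqref{eq:rem} give
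\[
|g^T(\z)|\le\min\{3,(C_6\lambda\br\z)^K\},\qquad\z\in\R^q .
\]
For large $C$, Lemma~\ref{lem:int} yields $\|g^T\|_\mu\le4(1+\theta^{-2})^{-cK}$.

Finally, we use the anchored decomposition \cite{KSWW}. Inclusion--exclusion gives $g=\sum_S\sum_{T\subset S}(-1)^{|S\setminus T|}g^T$, where $S$ runs over all subsets of the coordinates. The inner sum vanishes if $|S|>q$, because each term of $g$ omits a variable of $S$. At most $\sum_{k\le q}\binom dk2^k\le(3d)^q$ terms remain, and the bound follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

(a) Let $\gamma=1$. Let $V$ be the span of the functions
\[
f_\bk(\x)=\frac{(\theta\x/\sqrt2)^\bk}{\sqrt{\bk!}}\,e^{-\theta^2\|\x\|^2/4}=(-i)^{|\bk|}\,\E_{\z\sim\N}\big[h_\bk(\z)e^{i\br{\x,\theta\z/\sqrt2}}\big],\qquad|\bk|\le K,
\]
where $h_\bk$ is a tensor Hermite polynomial. Its dimension $D=\binom{d+K}d$ satisfies $2n\le D\le4^K$. The law of $\theta\z/\sqrt2$ has density $2^{d/2}e^{-\|\z\|^2/4}$ with respect to $\rho$. By Lemma~\ref{lem:hyper}, $f=\sum b_\bk f_\bk$ therefore satisfies $\|f\|_\rho\le2^{d/2}\sqrt D\,\|\mathbf b\|$.

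With $\beta=\theta/\sqrt{2(1+\theta^2)}<1$, a change of variables gives
\[
\|f\|_\mu=(1+\theta^2)^{-d/4}\|P\|_{L^2(\N)},\qquad P(\z)=\sum_\bk b_\bk\beta^{|\bk|}\frac{\z^\bk}{\sqrt{\bk!}} .
\]
In the basis $z^l/\sqrt{l!}$, the squared coefficients of $h_k$ are $\binom k{2j}\binom{2j}j4^{-j}$, and their sum is at most $2^k$. Expanding $P$ in the $h_\bk$ thus gives $\beta^K\|\mathbf b\|\le2^{K/2}\sqrt D\,\|P\|_{L^2(\N)}$. Since $d\le K$, these estimates combine to
\[
\|f\|_\rho\le\|f\|_\mu/(2\epsilon_n)\qquad\text{for all }f\in V .
\]

Draw $f$ uniformly from the $L^2(\mu)$-sphere of radius $2\epsilon_n$ in $V$, so that $\|f\|_\rho\le1$. Condition on the randomness of the method. Let $V_0\subset V$ consist of the functions that vanish at its $n$ points, or that are orthogonal to its $n$ functions, and let $f_0$ be the orthogonal projection of $f$ onto $V_0$. Since $\dim V_0\ge D/2$, we have $\E\|f_0\|_\mu^2\ge2\epsilon_n^2$. As $\|f_0\|_\mu\le2\epsilon_n$, it follows that $\PP(\|f_0\|_\mu\ge\epsilon_n)\ge1/3$.

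A method of the second kind has error at least $\|f_0\|_\mu$. For a method of the first kind, $f$ and $f-2f_0$ have the same law and the same data, and the error on one of them is at least $\|f_0\|_\mu$. In both cases the error is at least $\epsilon_n$ with probability at least $1/6$. Fubini's theorem gives a fixed $f$ with this property.

(b) Let $n=\lfloor\frac14\log_2N\rfloor$, $r=\lfloor s/(57B^2)\rfloor$ and $d=nr$. Take $s_B$ so large that $r\ge64$, and let $\mu$ be uniform on $\{\bu_1,\dots,\bu_d\}$. For small $c_B$, we have $m\le\frac14d\log r$.

The number $Y$ of unsampled points has mean $d(1-1/d)^m\ge de^{-2m/d}\ge n\sqrt r\ge8n$. It is a sum of negatively correlated indicators, so its variance is at most its mean. By Chebyshev's inequality, $Y\ge n$ with probability at least $1/2$. On this event, choose a set $U$ of $n$ unsampled indices and define $f$ by the Riesz product
\[
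a(\w)=\prod_{j\in U}(1+\sin\omega_j)-1 .
\]
Then $\|f\|_{\rho,1}\le2$ and $\|f\|_\rho\le2^n\le N^{1/4}$, so the proposed error bound is at most $3B/\sqrt s$. By independence of the coordinates, $f(\bu_j)=0$ for $j\notin U$, and $f(\bu_j)=i(1-e^{-2})/2$ for $j\in U$. Hence $\|f\|_\mu>0.4/\sqrt r\ge3B/\sqrt s$. The functions $f$ and $-f$ give the same data, so the bound fails for one of them. \qed

\end{document}
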